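\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cyc}{\mathrm{cyc}}
\newcommand{\rhohat}{\widehat\rho}

\title{Sample--Memory Tradeoffs for\\
Entropy Estimation from Classical Shadows}
\author{Claude}
\date{Autonomous unpublished manuscript}

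\begin{document}
\maketitle

\begin{abstract}
We study entropy estimation for a $d$-dimensional quantum state when
global classical shadows are read once and only $M$ bits are kept
between them. For the R\'enyi entropy of any fixed integer order
$k\ge2$, at a small fixed error, the optimal number of shadows is
$d^3M^{-1/k}\max\{1,d/M\}^{1-2/k}$ up to logarithmic factors, for $M$
from about $d^{(k-2)/(k-1)}$ to $d^2$. This covers every sample size
between the unconstrained optimum and the cost $d^3$ of tomography.
For the von Neumann entropy, $N$ shadows and $M$ bits must satisfy
$N\min\{M,d\}\ge d^4/\log^Cd$, while $O(d^3)$ shadows and $O(d\log d)$
bits suffice. We also allow the same classical data to be processed by
a memory of $M$ qubits. For $M\ge d$ this saves at most logarithmic
factors. For smaller memories the saving is exponential: with
$O(d^3\log^2d)$ shadows, the von Neumann entropy can be estimated with
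$O(\log d)$ qubits, but requires $d/\log^{O(1)}d$ bits. The lower
bounds apply to all estimators. They follow from an exact reduction to
degenerate U-statistics of a single order and a bound on the
correlation of such statistics with any bounded-memory computation.
\end{abstract}

\section{Introduction}

A classical-shadow experiment measures copies of an unknown state
$\rho$ in random bases and returns a stream of independent matrices
with mean $\rho$ \cite{HKP}. A linear observable is estimated by a
running average, so each shadow can be discarded after use. Entropies,
which are among the main targets of randomized measurements
\cite{Brydges}, are estimated from products of different shadows. Some
record of the earlier observations must therefore be kept until the
later ones arrive.

Let $\rho$ have dimension $d$, and write
\[
 S_1(\rho):=-\tr(\rho\log\rho),\qquad
 S_k(\rho):=\frac{\log\tr(\rho^k)}{1-k},\quad k\ge2 .
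\]
We ask how many shadows are needed to estimate $S_k(\rho)$ when that
record is limited to $M$ bits. Song \cite{Song} compared two extreme
designs for trace polynomials. Disjoint batching holds only a few
shadows at a time, and its degenerate Hoeffding components are large.
The complete U-statistic suppresses these components, but needs the
whole sample or dense matrix aggregates. That paper suggests incomplete
U-statistics for situations in which complete aggregation is too
expensive. We determine the best tradeoff between storage and sample
size over all estimators, whether or not they are U-statistics.

For the R\'enyi entropies there are two regimes. Up to logarithmic
factors, Theorem~\ref{thm:renyi} gives the optimal sample size
\begin{equation}
 N\approx
 \begin{cases}
 d^{4-2/k}M^{-(1-1/k)},& d^{(k-2)/(k-1)}\le M\le d,\\
 d^3M^{-1/k},& d\le M\le d^2 .
 \end{cases}
\label{eq:intro}
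\end{equation}
For the von Neumann entropy, Theorem~\ref{thm:vn} shows that about $d$
bits are necessary and sufficient for a nearly optimal sample size.
Entropy estimation from shadows thus needs almost as many observations
as tomography, but only the square root of the memory occupied by a
density matrix. The transition at $M=d$ is a feature of classical
memory. If the same classical data are fed to a register of qubits,
then $O(\log d)$ qubits suffice for the von Neumann entropy. On states
with eigenvalues $O(1/d)$, the second line of \eqref{eq:intro} is then
the optimal rate down to $M\asymp\log d$.

The lower bounds have two ingredients. Along a path of spectra whose
first $k-1$ moments are constant, we express the derivative of the
rotation-averaged power of any test exactly through its correlations
with degenerate U-statistics of order $k$. Their kernels are traces of
matrix products, and there are no remainder terms. We then show that a
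computation with $M$ bits or qubits captures at most a fraction of
about $M/d^2$ of the variance scale of such a statistic. For bits the
fraction is also at most about $M^{k-1}/d^k$, because every partial
product must pass through the memory.

Earlier sample bounds for these entropies place no limit on storage.
Pelecanos, Tan, Tang, and Wright \cite{PTTW} estimate $S_k$ from
$O(d^{3-2/k})$ single-copy measurements, which is the endpoint $M=d^2$
of \eqref{eq:intro}. They also estimate the spectrum from $o(d^3)$
copies, and sharper bounds appear in \cite{BST}. Song \cite{SongFrame}
places the sample size for $S_1$ under design measurements between
$d^2$ and $d^3\log^3d$. Rank-sensitive Hoeffding bounds, which answer a
question of \cite{Song}, are reported in \cite{Senge}. Collective
measurements are treated in \cite{FOW,Wang,CGW}. The storage and update
costs of particular online moment estimators are studied in
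\cite{Marso,ChaLee,Gruber}. Our contribution is the optimal dependence
on $M$, for which we know of no earlier lower bound. We do not try to
optimize the logarithmic factors at unrestricted memory.

Sample--memory tradeoffs are known for classical learning and testing
problems \cite{Raz,DGKR}. Exponential savings from a quantum memory
were shown by Zhao et al.\ \cite{Zhao} for linear systems,
classification, and dimension reduction from random classical samples,
through a reduction to query complexity. Feng et al.\ \cite{Feng} give
a quantum space advantage for the Shannon entropy of a data stream. In
those works, as here, the input is classical. This differs from
\cite{CCHL}, where the quantum memory can hold copies of $\rho$.

Several of our tools have precedents. Liu \cite{Liu} differentiates
along moment-matched spectral paths and studies cyclic sums of score
matrices by random coloring, for additive moment estimation without a
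limit on classical storage. Moment matching for entropy is classical
\cite{WuYang}. Our repeated integration by parts is a unitary analogue
of higher-order Stein kernels \cite{Fathi}, and Lemma~\ref{lem:op} is a
self-normalized matrix inequality of the kind found in
\cite{Tropp,Howard}. The R\'enyi estimator applies the multi-pass
sketch of Braverman et al.\ \cite{BCKLWY} to successive segments of a
noisy stream. The von Neumann estimators combine a Fourier
representation of entropy, as in \cite{WZW}, with randomized product
formulas \cite{Campbell,Zhao} and the trace estimators of
\cite{Hutchinson,KL}.

Section~\ref{sec:model} defines the model. Section~\ref{sec:memory}
states the correlation bound, and Section~\ref{sec:reduction} reduces
spectral testing to it. Sections~\ref{sec:renyi} and \ref{sec:vn}
contain the two main theorems. All proofs are in the Supplementary
Material that follows the references.

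\section{Shadow model and bounded-memory estimators}
\label{sec:model}

Let $d=2^q$, and let $\nu$ be the uniform distribution on stabilizer
states in $\C^d$. Measuring $\rho$ in a uniformly random Clifford basis
selects a basis vector $\phi$ with density
$\ell_\rho(\phi):=d\langle\phi,\rho\phi\rangle$ relative to $\nu$. Its
shadow is $\rhohat:=(d+1)\phi\phi^*-I$. Because $\nu$ is a projective
3-design \cite{Webb},
\begin{equation}
 \E\rhohat=\rho,\qquad
 \E\abs{\tr\{A(\rhohat-\rho)\}}^2\le3\norm A_F^2
 \quad\text{for all }A\in\C^{d\times d}.
\label{eq:shadow}
\end{equation}
This is the bound of \cite{HKP}, applied to the traceless Hermitian and
skew-Hermitian parts of $A$. All results below hold for any projective
3-design, including the Haar measure.

We observe independent outcomes $\phi_1,\ldots,\phi_N$ in order. An
\emph{$M$-bit estimator} has states $m_t\in\{0,1\}^M$, where $m_0$ is
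fixed and $m_t$ is an arbitrary function of $(t,m_{t-1},\phi_t)$. Its
output is a function of $m_N$. An \emph{$M$-qubit estimator} has
density matrices $\sigma_t=\Phi_{t,\phi_t}(\sigma_{t-1})$ on
$\C^{2^M}$, where $\sigma_0$ is fixed and the $\Phi_{t,\phi}$ are
arbitrary quantum channels. Its output is obtained by measuring
$\sigma_N$. Every $M$-bit estimator is an $M$-qubit estimator.

All these maps may depend on a random seed that is independent of the
data. Neither the seed nor the computation within one update is
charged. Recording the entire measurement basis would not help, since
its conditional law given $\phi$ does not depend on $\rho$. A
\emph{test} is an estimator with output in $\{0,1\}$. An estimator of
$S_k$ \emph{has error $\varepsilon$} on a class of states if, for each
state in the class, its output is within $\varepsilon$ of $S_k(\rho)$
with probability at least $2/3$. The class consists of all states
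unless another is named. Throughout, $M\ge1$, and the constants $c,C$
may change between occurrences.

\section{Degenerate U-statistics under a memory constraint}
\label{sec:memory}

A \emph{cyclic kernel} of order $k$ is a multilinear form
\[
 T(H_1,\ldots,H_k)=\tr(B_1H_{\pi(1)}\cdots B_kH_{\pi(k)}),
 \qquad \pi\in\mathfrak S_k,\quad \norm{B_a}_\op\le1,
\]
on complex $d\times d$ matrices. Let $Z_t=Z(\phi_t)$ be Hermitian
$d\times d$ matrices such that
\begin{equation}
 \E Z_t=0,\qquad \norm{Z_t}_F\le d,\qquad
 \E\{\tr(HZ_t)\}^2\le\norm H_F^2\quad\text{for Hermitian }H.
\label{eq:score}
\end{equation}
For a $k$-linear form $T$, define the completely degenerate statistic
\[
 U(T):=\sum_{t_1,\ldots,t_k\ \mathrm{distinct}}
 T(Z_{t_1},\ldots,Z_{t_k}).
\]

\begin{theorem}[Correlation with a bounded-memory test]
\label{thm:memory}
Let $T$ be a cyclic kernel of order $k\ge2$, and let
$f(\phi_1,\ldots,\phi_N)$ be the acceptance probability of a test given
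the data. Put $n:=N+d^2$ and $h:=6k\log n$. Under \eqref{eq:score},
\begin{align}
 \abs{\E fU(T)}&\le(kNd)^{k/2}
 &&\text{for every test},\label{eq:mem-all}\\
 \abs{\E fU(T)}&\le(3kh)^kn^{k/2}(Md^{k-2})^{1/2}
 &&\text{for an $M$-qubit test},\label{eq:mem-qubit}\\
 \abs{\E fU(T)}&\le(3kh)^kn^{k/2}M^{(k-1)/2}
 &&\text{for an $M$-bit test}.\label{eq:mem-bit}
\end{align}
\end{theorem}

The first bound is the usual variance calculation. For the second, when
the last observation of a tuple arrives, the product of the other $k-1$
has $d^2$ coordinates, and the memory can be informative about roughly
$M$ of them. A classical memory can also be conditioned upon at every
intermediate time, so this restriction applies $k-1$ times in
succession. The third bound improves on the second when $k\ge3$ and
$M<d$. The proof is in Section~\ref{supp:memory}.

\section{From moment matching to a single Hoeffding order}
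\label{sec:reduction}

For a $j$-linear form $\tau$ on $\C^{d\times d}$, let $\norm\tau_\cyc$
be the infimum of $\sum_i|c_i|$ over finite representations
$\tau=\sum_ic_iT_i$ by cyclic kernels. Fix a Frobenius-orthonormal
basis $\{E_\alpha\}$ of the Hermitian matrices. For a polynomial $F$ on
that space, put
\[
 \tau(\nabla)F(X):=\sum_{\alpha_1,\ldots,\alpha_j}
 \tau(E_{\alpha_1},\ldots,E_{\alpha_j})\,
 D^jF(X)[E_{\alpha_1},\ldots,E_{\alpha_j}].
\]
Call $F$ \emph{invariant} if $F(VXV^*)=F(X)$ for every unitary $V$.

\begin{proposition}[Exact order-$k$ representation]
\label{prop:stein}
Let $\Lambda_u$ be a smooth path of Hermitian matrices on which
$\tr(\Lambda_u^j)$ is constant for $1\le j<k$. For each $u$ there is a
$k$-linear form $\tau$ such that
\[
 \frac{d}{du}F(\Lambda_u)=\tau(\nabla)F(\Lambda_u)
\]
for every invariant polynomial $F$. With a universal constant $C$,
\[
 \norm\tau_\cyc\le\|\dot\Lambda_u\|_\op
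 \left(\frac{Ck^2\norm{\Lambda_u}_\op\log d}{d}\right)^{k-1}.
\]
\end{proposition}

For the von Neumann entropy we shall take $k\asymp\log d$. We therefore
need a path whose entropy gap does not shrink with $k$.

\begin{proposition}[A path with a uniform entropy gap]
\label{prop:path}
There are universal $u_0,c,C>0$, and constants $c_k>0$ depending only
on $k$, with the following property. If $k\ge2$ and $d\ge k^5$, there
is a smooth path of density matrices $\Lambda_u$, $0\le u\le u_0$, on
which $\tr(\Lambda_u^j)$ is constant for $1\le j<k$, and
\begin{gather*}
 \frac{I}{3d}\preceq\Lambda_u\preceq\frac{k^4I}{d},\qquad
 \|\dot\Lambda_u\|_\op\le\frac Cd,\\
 \abs{S_1(\Lambda_{u_0})-S_1(\Lambda_0)}\ge c,\qquad
 \abs{S_k(\Lambda_{u_0})-S_k(\Lambda_0)}\ge c_k .
\end{gather*}
\end{proposition}

The likelihood of one shadow is affine in $\rho$. Hence a $k$th
derivative of the power of a test is its correlation with a degenerate
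U-statistic in the scores, and Theorem~\ref{thm:memory} applies.

\begin{corollary}[Testing the endpoints]
\label{cor:test}
There is a universal $C$ such that the following holds for all large
$d$ and $2\le k\le\lceil\log d\rceil$. Let $V$ be a Haar unitary. If
the acceptance probabilities of a test under $V\Lambda_0V^*$ and
$V\Lambda_{u_0}V^*$, averaged over $V$, differ by at least $1/3$, then
\[
 N\log^Cd\ge
 \begin{cases}
 d^{3-2/k}&\text{for every test},\\
 d^3M^{-1/k}&\text{for an $M$-qubit test},\\
 d^{4-2/k}M^{-(1-1/k)}&\text{for an $M$-bit test}.
 \end{cases}
\]
\end{corollary}

These three results are proved in Section~\ref{supp:reduction}.

\section{R\'enyi entropies of fixed order}
\label{sec:renyi}

Let $N$ be a multiple of $k$. Divide the stream into $k$ consecutive
segments of equal length, with mean shadows $\bar Y_1,\ldots,\bar Y_k$.
Choose $1\le r_1\le r\le d$ and put $r_2=\cdots=r_k=r$. Let $G_a$ be
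independent $d\times r_a$ matrices, each with four-wise independent
uniform signs as entries. Define
\begin{equation}
 Q_a:=G_aG_a^\top/r_a,\qquad
 \widehat T_k:=\tr(Q_1\bar Y_1Q_2\bar Y_2\cdots Q_k\bar Y_k).
\label{eq:sketch}
\end{equation}
Set $G_{k+1}=G_1$, $X_0=I_{r_1}$, and
$X_a=X_{a-1}G_a^\top\bar Y_aG_{a+1}/r_a$. Then $\widehat T_k=\tr X_k$.
Given $X_{a-1}$, the matrix $X_a$ is a running sum over segment $a$, so
the estimator stores $O(r_1r)$ numbers.

\begin{proposition}[Variance of the sketched moment]
\label{prop:sketch}
For every state, $\E\widehat T_k=\tr(\rho^k)$ and
\[
 \frac{\E|\widehat T_k-\tr(\rho^k)|^2}{\{\tr(\rho^k)\}^2}
 \le C_k\left[\frac1{r_1}
 +\frac{d^{k-2}}{r_1r^{k-1}}\max\Bigl\{1,\frac{d^3}{N}\Bigr\}^k\right].
\]
\end{proposition}

Write
\[
 \mathcal R_k(M):=d^3M^{-1/k}\max\{1,d/M\}^{1-2/k},\qquad
 \mathcal D_K:=\{\rho:\rho\preceq KI/d\}.
\]

\begin{theorem}[Optimal tradeoff for R\'enyi entropy]
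\label{thm:renyi}
For each integer $k\ge2$ there is $\varepsilon_k>0$ with the following
property. Fix $0<\varepsilon\le\varepsilon_k$ and $K\ge k^4$. There is
$C=C(k,\varepsilon,K)$ such that, for all large $d$ and $M\le d^2$:
\begin{enumerate}
\item[(i)] Every $M$-bit estimator of $S_k$ with error $\varepsilon$ on
$\mathcal D_K$ uses $N\ge\mathcal R_k(M)/\log^Cd$ shadows. Every such
$M$-qubit estimator uses $N\ge d^3M^{-1/k}/\log^Cd$ shadows.
\item[(ii)] If $M\ge Cd^{(k-2)/(k-1)}\log d$, some $M$-bit estimator
has error $\varepsilon$ on all states with
$N\le C\mathcal R_k(M)\log d$.
\item[(iii)] If $M\ge C\log d$, some $M$-qubit estimator has error
$\varepsilon$ on $\mathcal D_K$ with $N\le Cd^3M^{-1/k}\log d$.
\end{enumerate}
\end{theorem}

The proofs are in Sections~\ref{supp:renyi} and \ref{supp:walk}.
Table~\ref{tab:rates} collects the rates. Its last row also uses the
first bound of Corollary~\ref{cor:test}.

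\begin{table}[ht]
\centering
\caption{Optimal number of shadows for $S_k$, up to logarithmic
factors. The starred rate is for $\mathcal D_K$. The others are for all
states.}
\label{tab:rates}
\begin{tabular}{ccc}
\toprule
memory & bits & qubits\\
\midrule
$Cd^{(k-2)/(k-1)}\log d\le M\le d$ & $d^{4-2/k}M^{-(1-1/k)}$
 & $d^3M^{-1/k}\ (*)$\\
$d\le M\le d^2$ & $d^3M^{-1/k}$ & $d^3M^{-1/k}$\\
$M\ge d^2$ & $d^{3-2/k}$ & $d^{3-2/k}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Comparison with larger batches]
An obvious compromise is to store $B\ge2$ shadows at a time and average
the complete U-statistics of the $N/B$ batches. For $k=2$ and
$\rho=I/d$, the degree-two formulas of \cite{Song} give this average a
variance of order $d^2/(NB)$. The purity is $1/d$, so bounded relative
variance requires $N\gtrsim d^4/B$. Even if a shadow occupied a single
bit, this would exceed the optimal rate $d^3/\sqrt M$ by the factor
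$d/\sqrt M$.
\end{remark}

\section{The von Neumann entropy}
\label{sec:vn}

\begin{theorem}[Memory needed for the von Neumann entropy]
\label{thm:vn}
There are universal $\varepsilon_1,C>0$ such that, for each fixed
$0<\varepsilon\le\varepsilon_1$ and all large $d$:
\begin{enumerate}
\item[(i)] Every estimator of $S_1$ with error $\varepsilon$ uses
$N\ge d^3/\log^Cd$ shadows, and every such $M$-bit estimator uses
\[
 N\ge\frac{d^4}{\min\{M,d\}\,\log^Cd}.
\]
\item[(ii)] Error $\varepsilon$ is attained with $O_\varepsilon(d^3)$
shadows and $O_\varepsilon(d\log d)$ bits.
\item[(iii)] Error $\varepsilon$ is attained with
$O_\varepsilon(d^3\log^2d)$ shadows and $O_\varepsilon(\log d)$ qubits.
\end{enumerate}
\end{theorem}

Consider a $q$-qubit state and the sample size in part (iii), which is
optimal up to powers of $q$. The theorem says that the classical
measurement record can be processed with $O(q)$ qubits, whereas the
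least number of bits that suffices is $2^{q\pm O(\log q)}$. No
computational assumption is involved.

Both estimators start from the identity
\begin{equation}
 S_1(\rho)=\int_0^\infty\frac{\tr\sin(x\rho)-\sin x}{x^2}\,dx .
\label{eq:fourier}
\end{equation}
Each outcome $\phi$ is used to apply a small phase in the direction
$\phi$, and the product of these phases approximates $e^{ix\rho}$ in
mean after a known rescaling. The classical estimator applies the
product to a constant number of stored vectors. The quantum estimator
applies it to a $q$-qubit register. Section~\ref{supp:walk} contains
the proof.

\begin{remark}[Scope]
The results concern fixed accuracy and a single pass over global
shadows. Data kept for a later pass count toward $M$. The lower bounds
do not cover general adaptive measurements. When $M$ is so small that
a lower bound exceeds $d^3$ by a power of $d$, the bound remains valid,
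but we do not claim that it is attained.
\end{remark}

\section{Conclusion}

The loss caused by batching is one instance of a restriction on every
estimator that forgets its data. For an order-$k$ spectral functional,
the relevant quantity is the correlation of the estimator with the
degenerate Hoeffding component of order $k$, and the memory limits that
correlation. This gives the optimal sample--memory exponents for the
integer R\'enyi entropies. At logarithmic order it identifies the
classical memory needed for the von Neumann entropy, and separates it
exponentially from the quantum memory. The optimal classical rates
beyond $d^3$ shadows, the quantum R\'enyi rate for unrestricted states
when $M<d$, and the effect of adaptive measurements remain open.

\clearpage
\appendix
\begin{center}\Large Supplementary Material\end{center}

The notation is that of the article. We write $|\cdot|$ for the
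Euclidean norm of a vector or tensor, and use $\sum_\alpha E_\alpha^2=dI$.
One elementary fact is needed twice. Suppose that $H_1,\ldots,H_g$ are
independent random matrices with $\E|\tr(AH_a)|^2\le v_a\norm A_F^2$
for all $A$. Then, for fixed matrices $B_a$,
\begin{equation}
 \E\abs{\tr(B_1H_1\cdots B_gH_g)}^2\le\prod_{a=1}^gv_a\norm{B_a}_F^2 .
\label{eq:tensor}
\end{equation}
Indeed, the second-moment operator of $H_1\otimes\cdots\otimes H_g$ is
at most $\prod_av_a$ times the identity. The coefficients of the trace
are a rearrangement of the entries of $B_1\otimes\cdots\otimes B_g$.

\section{Correlation bounds}
\label{supp:memory}

We prove Theorem~\ref{thm:memory}. It suffices to do so for each value
of the seed. Since $U(T)$ runs over all ordered tuples, we may take
$T=\tr(B_1H_1\cdots B_kH_k)$. Terms of $U(T)$ with different index sets
are orthogonal, so \eqref{eq:tensor} gives
\[
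 \E|U(T)|^2\le\binom Nk(k!)^2d^k\le(kNd)^k .
\]
This proves \eqref{eq:mem-all}. For the other two bounds, put
$\delta:=n^{-4k}$.

\subsection{An operator inequality}

\begin{lemma}
\label{lem:op}
Let $\xi_1,\ldots,\xi_N$ be martingale differences in $\R^D$, where
$D\le2d^k$, and put $\Xi=\sum_t\xi_t$. Suppose that $|\xi_t|\le rd$ and
$\E_{t-1}\xi_t\xi_t^\top\preceq r^2I$, where $\E_{t-1}$ conditions on
the past. Let $A_1,\ldots,A_D$ be fixed Hermitian matrices of size
$2^M$, and put $\Omega=\sum_\alpha A_\alpha^2$. For each $\lambda>0$,
with probability at least $1-\delta$,
\[
 \sum_\alpha\Xi_\alpha A_\alpha
 \preceq\lambda nhr^2\,\Omega+\frac{M+h}{\lambda}I .
\]
\end{lemma}

\begin{proof}
Rescale the $A_\alpha$ so that $\lambda=1$. The definition of $h$ gives
$De^{-h}\le\delta/2$. We use the consequence
$\E\tr e^{X+Y}\le\tr e^{X+\log\E e^Y}$ of Lieb's theorem, valid for
fixed Hermitian $X$ and random Hermitian $Y$
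\cite[Corollary~3.3]{Tropp}. It is applied conditionally, once for each
time.

First take $Y_t=\xi_t\xi_t^\top/(rd)^2$. Since $0\preceq Y_t\preceq I$,
we have $\E_{t-1}e^{Y_t}\preceq(1+2/d^2)I$. Hence
$\E\tr\exp(\sum_tY_t)\le De^{2N/d^2}$. By Markov's inequality, with
probability at least $1-\delta/2$,
\begin{equation}
 \sum_t\xi_t\xi_t^\top\preceq r^2(2N+d^2h)I .
\label{eq:gram}
\end{equation}

Next put $H_t=\sum_\alpha\xi_{t,\alpha}A_\alpha$. If a real symmetric
matrix satisfies $\Gamma\preceq\gamma I$, diagonalizing it shows that
$\sum_{\alpha,\beta}\Gamma_{\alpha\beta}A_\alpha A_\beta
\preceq\gamma\Omega$. Thus $\E_{t-1}H_t^2\preceq r^2\Omega$, and
\eqref{eq:gram} implies $\sum_tH_t^2\preceq r^2(2N+d^2h)\Omega$. The
scalar inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds on $\R$. Together
with operator monotonicity of the logarithm, it gives
$\log\E_{t-1}e^{H_t-H_t^2/2}\preceq r^2\Omega/2$. Therefore
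\[
 \E\tr\exp\Bigl\{\sum_t(H_t-H_t^2/2)-Nr^2\Omega/2\Bigr\}\le2^M .
\]
With probability at least $1-\delta/2$, the matrix in braces is at most
$(M+h)I$. Combine this with \eqref{eq:gram} and $(3N+d^2h)/2\le nh$.
\end{proof}

Let $J$ be the sum of the $Z_t$ over a fixed set of times. Apply the
lemma to its coordinates, with $A_\alpha=\pm E_\alpha$, $r=1$, and
$q\le h$ in place of $M$. Optimizing $\lambda$ shows that, with
probability at least $1-2\delta$,
\begin{equation}
 \norm J_\op\le b:=3h\sqrt{nd}.
\label{eq:opnorm}
\end{equation}

\subsection{Quantum memory}

Let $O_N$ be the accepting operator of the final measurement. Define
$O_{t-1}:=\E\Phi_{t,\phi_t}^*(O_t)$, where $\Phi^*$ is the adjoint
channel. These matrices are deterministic, $0\preceq O_t\preceq I$, and
$\E(f\mid\phi_1,\ldots,\phi_t)=\tr(\sigma_tO_t)$. Put
\[
 z_{t,\alpha}:=\tr(E_\alpha Z_t),\qquad
 A_{t,\alpha}:=\E\{z_{t,\alpha}\Phi_{t,\phi_t}^*(O_t)\},\qquad
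 \Omega_t:=\sum_\alpha A_{t,\alpha}^2 .
\]
By \eqref{eq:score}, $\sum_\alpha|\E z_{t,\alpha}g|^2\le\E|g|^2$ for
any random vector $g$. Take $g=\{\Phi_{t,\phi_t}^*(O_t)-O_{t-1}\}y$ for
an arbitrary fixed vector $y$, and then use the Kadison--Schwarz
inequality $\Phi^*(O)^2\preceq\Phi^*(O^2)$. This yields
\[
 \Omega_t\preceq\E\{\Phi_{t,\phi_t}^*(O_t)\}^2-O_{t-1}^2
 \preceq\E\Phi_{t,\phi_t}^*(O_t^2)-O_{t-1}^2 .
\]
In particular $\Omega_t\preceq I$. As $\sigma_{t-1}$ is independent of
$\phi_t$, we also obtain
\begin{equation}
 \sum_t\E\tr(\sigma_{t-1}\Omega_t)
 \le\sum_t\{\E\tr(\sigma_tO_t^2)-\E\tr(\sigma_{t-1}O_{t-1}^2)\}\le1 .
\label{eq:budget}
\end{equation}

Give each time an independent uniform color in $\{1,\ldots,k\}$. Let
$J_a(t)$ be the sum of the $Z_s$ with $s\le t$ and color $a$, and set
\[
 W_t:=\tr\{B_1J_1(t)\cdots B_kJ_k(t)\}.
\]
A tuple of distinct times receives the colors $(1,\ldots,k)$ with
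probability $k^{-k}$. Hence $U(T)$ is $k^k$ times the average of $W_N$
over colorings. Fix a coloring. After multiplying $B_1$ by a phase, we
may assume that $\E fW_N\ge0$.

If time $t$ has color $a$, then $W_t-W_{t-1}=\tr(Z_tP_t)$. Here $P_t$
is the cyclic product of all the $B$'s and the $k-1$ sums $J_{a'}(t-1)$
with $a'\ne a$. Put $v_{t,\alpha}=\operatorname{Re}\tr(E_\alpha P_t)$.
Averaging first over the future and then over $\phi_t$ gives
\begin{equation}
 \E fW_N=\sum_t\E\tr\Bigl(\sigma_{t-1}\sum_\alpha
 v_{t,\alpha}A_{t,\alpha}\Bigr).
\label{eq:increments}
\end{equation}

For a given $t$, choose a color $a'\ne a$ and condition on the
observations of all other colors. Then $v_t=\sum_s\mathcal LZ_s$, where
$s<t$ runs over times of color $a'$ and $\mathcal L$ is a fixed
real-linear map. Its norm, from the Frobenius to the Euclidean norm, is
at most the product of the operator norms of the remaining $k-2$ sums.
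By \eqref{eq:opnorm}, that product is at most $r:=b^{k-2}$ outside an
event of probability $2k\delta$. Lemma~\ref{lem:op} therefore gives,
with probability at least $1-3k\delta$,
\[
 \sum_\alpha v_{t,\alpha}A_{t,\alpha}
 \preceq\lambda nhr^2\Omega_t+\frac{M+h}\lambda I .
\]
This is an operator inequality, so it may be paired with $\sigma_{t-1}$
however that state depends on the data. On the exceptional event, the
left side has norm at most $|v_t|\le(Nd)^{k-1}$, because
$\Omega_t\preceq I$. Equations \eqref{eq:budget} and
\eqref{eq:increments} now imply
\[
 \E fW_N\le\lambda nhr^2+\frac{N(M+h)}\lambda+3k\delta(Nd)^k .
\]
The last term is at most one. Optimizing $\lambda$ and using
$M+h\le2Mh$ gives
\[
 \E fW_N\le3hn\sqrt M\,b^{k-2}+1\le(3h)^kn^{k/2}(Md^{k-2})^{1/2}.
\]
Multiplication by $k^k$ proves \eqref{eq:mem-qubit}.

\subsection{Classical memory}

Split $U(T)$ into $k!$ sums according to the chronological order of its
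arguments, and fix one order. In coordinates,
\[
 T=\sum_{i_1,\ldots,i_k}\prod_{a=1}^k(B_aH_a)_{i_ai_{a+1}},
 \qquad i_{k+1}=i_1 .
\]
Insert the factors in the chosen order, and sum over an index as soon
as both factors containing it are present. Each intermediate result is
a tensor with at most $k$ free indices, so it lies in a real space of
dimension at most $2d^k$. Inserting the next argument $H$ into a tensor
$Y$ is a bilinear operation, denoted by $Y\circ H$. It contracts $Y$
with $B_aH$ over their shared indices. By the Cauchy--Schwarz
inequality,
\begin{equation}
 |Y\circ H|\le|Y|\norm H_F .
\label{eq:contract}
\end{equation}

Define $Y_t^{(0)}=1$ and
$Y_t^{(j)}=\sum_{s\le t}Y_{s-1}^{(j-1)}\circ Z_s$. The sum under
consideration is $Y_N^{(k)}$. Put $R_t^{(j)}:=\E(Y_t^{(j)}\mid m_t)$.
For $s\le t$, the pair $(Z_s,m_t)$ is a function of $m_{s-1}$ and
$\phi_s,\ldots,\phi_t$, and these outcomes are independent of the past.
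Consequently,
\begin{equation}
 R_t^{(j)}=\E\Bigl(\sum_{s\le t}R_{s-1}^{(j-1)}\circ Z_s
 \Bigm|m_t\Bigr).
\label{eq:markov}
\end{equation}

Let $\beta:=2\{nh(M+h)\}^{1/2}\le3h\sqrt{nM}$. We claim that
\begin{equation}
 e_j:=\max_t\E\bigl(|R_t^{(j)}|-\beta^j\bigr)_+
 \le j\delta(Nd)^j\beta^{j-1},\qquad0\le j<k .
\label{eq:excess}
\end{equation}
The case $j=0$ is immediate. For the induction step, let
$\bar R_{s-1}$ be the radial projection of $R_{s-1}^{(j-1)}$ onto the
ball of radius $\beta^{j-1}$, and put
$\Xi=\sum_{s\le t}\bar R_{s-1}\circ Z_s$. By \eqref{eq:contract},
replacing the sum in \eqref{eq:markov} by $\Xi$ changes it by at most
$Nde_{j-1}$ in $L^1$. The summands of $\Xi$ satisfy the assumptions of
Lemma~\ref{lem:op} with $r=\beta^{j-1}$.

For each memory state $m$, choose a unit vector $w(m)$ in the direction
of $\E(\Xi\mid m_t=m)$, arbitrarily if no direction is defined. Apply
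the lemma to the diagonal matrices
$A_\alpha=\operatorname{diag}\{w_\alpha(m)\}_m$, for which $\Omega=I$.
With the optimal $\lambda$, it gives
$\max_m\langle w(m),\Xi\rangle\le\beta^j$ with probability at least
$1-\delta$. Moreover $|\Xi|\le Nd\beta^{j-1}$ always, and
\[
 |\E(\Xi\mid m_t)|=\E\{\langle w(m_t),\Xi\rangle\mid m_t\}.
\]
Thus $e_j\le Nd(\delta\beta^{j-1}+e_{j-1})$, which proves
\eqref{eq:excess}.

Finally, $f$ is a function of $m_N$, so
$\E fY_N^{(k)}=\E fR_N^{(k)}$. Make the same replacement in
\eqref{eq:markov} with $j=k$. Now $\Xi$ is a complex scalar, and
orthogonality of its increments gives $\E|\Xi|^2\le2N\beta^{2(k-1)}$.
Hence
\[
 |\E fY_N^{(k)}|\le\sqrt{2N}\beta^{k-1}+Nde_{k-1}
 \le(\sqrt{2N}+1)\beta^{k-1}.
\]
Summing over the $k!$ orders proves \eqref{eq:mem-bit} and completes
the proof of Theorem~\ref{thm:memory}.\qed

\section{The reduction to one Hoeffding order}
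\label{supp:reduction}

\subsection{Proof of Proposition~\ref{prop:stein}}

For a $j$-linear form $\tau$, let $|\tau|$ be the Euclidean norm of its
$d^{2j}$ coefficients in the matrix-unit basis. Every coefficient of a
cyclic kernel has modulus at most one. Conversely, a product of one
entry from each argument is a cyclic kernel whose $B_a$ are matrix
units. It follows that $\norm\cdot_\cyc$ is a norm and
\begin{equation}
 d^{-j}|\tau|\le\norm\tau_\cyc\le d^j|\tau| .
\label{eq:equiv}
\end{equation}
The unitary group acts by
$(V\cdot\tau)(H_1,\ldots,H_j)=\tau(V^*H_1V,\ldots,V^*H_jV)$ and
preserves both norms. Its derivative in a skew-Hermitian direction $K$
is
\[
 (\partial_K\tau)(H_1,\ldots,H_j)
 =\sum_a\tau(H_1,\ldots,[H_a,K],\ldots,H_j).
\]

Put $K_\alpha=iE_\alpha$, and let
$\mathcal C=-\sum_\alpha\partial_{K_\alpha}^2$ be the Casimir operator.
On the irreducible representation with integer highest weight
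$w_1\ge\cdots\ge w_d$, it is the scalar
$\sum_iw_i^2+\sum_{i<l}(w_i-w_l)$. This is at least $d$ unless $w=0$.
Also, $e^{-t\mathcal C}$ is the average of the maps
$\tau\mapsto V\cdot\tau$ under the heat kernel of the group, so it does
not increase $\norm\cdot_\cyc$. Suppose that $\E_VV\cdot\tau=0$, where
$V$ is Haar distributed. Then
$\psi=\int_0^\infty e^{-t\mathcal C}\tau\,dt$ solves
$\mathcal C\psi=\tau$, and \eqref{eq:equiv} gives
\begin{equation}
 \norm\psi_\cyc
 \le\norm\tau_\cyc\int_0^\infty\min\{1,d^{2j}e^{-td}\}\,dt
 =\frac{2j\log d+1}{d}\norm\tau_\cyc .
\label{eq:poisson}
\end{equation}

Fix $u$ and write $\Lambda=\Lambda_u$. We construct symmetric forms
$\tau_j$ of order $j=1,\ldots,k$ such that
\begin{equation}
 \frac d{du}F(\Lambda_u)=\tau_j(\nabla)F(\Lambda)
 \quad\text{for every invariant polynomial }F .
\label{eq:induction}
\end{equation}
Start with $\tau_1(H)=\tr(\dot\Lambda_uH)$, whose cyclic norm is at
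most $\|\dot\Lambda_u\|_\op$.

Suppose that \eqref{eq:induction} holds for some $j<k$. Let $p$ be any
homogeneous polynomial of degree $j$. Then $\bar p(X)=\E_Vp(VXV^*)$ is
a polynomial in $\tr X,\ldots,\tr X^j$, so it is constant on the path.
Therefore
\[
 0=\tau_j(\nabla)\bar p=(\E_VV\cdot\tau_j)(\nabla)p .
\]
Since $p$ is arbitrary and $\tau_j$ is symmetric, $\E_VV\cdot\tau_j=0$.
Write $\tau_j=\mathcal C\psi$ with $\psi$ as in \eqref{eq:poisson}.

For invariant $F$ and any form $\chi$, the value
$(V\cdot\chi)(\nabla)F(V\Lambda V^*)$ does not depend on $V$.
Differentiating at $V=I$ gives
\[
 -(\partial_K\chi)(\nabla)F(\Lambda)
 =D\{\chi(\nabla)F\}(\Lambda)\bigl[[K,\Lambda]\bigr].
\]
Take $K=K_\alpha$ and $\chi=\partial_{K_\alpha}\psi$, and sum over
$\alpha$. We obtain $\tau_j(\nabla)F(\Lambda)=\tau'(\nabla)F(\Lambda)$,
where
\begin{align*}
 \tau'(H_1,\ldots,H_j,H)
 &=\sum_\alpha(\partial_{K_\alpha}\psi)(H_1,\ldots,H_j)
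 \tr([K_\alpha,\Lambda]H)\\
 &=\sum_{a=1}^j\psi(H_1,\ldots,[H_a,[H,\Lambda]],\ldots,H_j).
\end{align*}
The second equality uses $\sum_\alpha K_\alpha\tr(K_\alpha A)=-A$.
Expanding the double commutator turns a cyclic kernel of order $j$ into
four cyclic kernels of order $j+1$, each with coefficient of modulus
$\norm\Lambda_\op$. Hence
\[
 \norm{\tau'}_\cyc\le4j\norm\Lambda_\op
 \frac{2j\log d+1}{d}\norm{\tau_j}_\cyc .
\]
Let $\tau_{j+1}$ be the symmetrization of $\tau'$. Symmetrizing leaves
$\tau'(\nabla)$ unchanged and does not increase the norm. After $k-1$
steps, $\tau=\tau_k$ has the stated properties.\qed

\subsection{Proof of Proposition~\ref{prop:path}}

Put $n_j=\lceil d(1+j)^{-6}\rceil$ for $1\le j<k$, and
$n_0=d-\sum_{j\ge1}n_j$. Since $d\ge k^5$, we have $n_0\ge d/2$. Let
$y_0(u),\ldots,y_{k-1}(u)$ solve
\[
 y_j(0)=j^4,\qquad \dot y_0=1,\qquad
 \dot y_j=-\frac{n_0}{n_j}L_j\quad(j\ge1),\qquad
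 L_j:=\prod_{\substack{1\le i<k\\i\ne j}}\frac{y_0-y_i}{y_j-y_i}.
\]
In the box $\max_i|y_i-i^4|\le1/4$,
\[
 |y_0-y_i|\le i^4\Bigl(1+\frac1{2i^4}\Bigr),\qquad
 |y_j-y_i|\ge|j^4-i^4|\Bigl(1-\frac1{2|i-j|^4}\Bigr).
\]
The products of the correction factors are bounded above and away from
zero. Euler's products for $\sin$ and $\sinh$ therefore give
\[
 |L_j|\le C\prod_{i\ge1,\ i\ne j}\abs{1-j^4/i^4}^{-1}
 =\frac{4\pi Cj}{\sinh(\pi j)} .
\]
Extending the product to $i\ge k$ is allowed because those factors
exceed one. As $n_0/n_j\le(1+j)^6$, all velocities in the box are
bounded by a universal $C_0\ge1$. The solution thus exists and stays in
the box for $0\le u\le u_0:=1/(4C_0)$.

For any function $p$,
\begin{equation}
 \sum_{j=0}^{k-1}n_j\dot y_jp(y_j)
 =n_0\Bigl\{p(y_0)-\sum_{j\ge1}L_jp(y_j)\Bigr\}.
\label{eq:interp}
\end{equation}
The expression in braces is the error at $y_0$ of polynomial
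interpolation at $y_1,\ldots,y_{k-1}$. It vanishes for polynomials of
degree at most $k-2$. Hence $\sum_jn_j(1+y_j)^l$ is constant for $l<k$.
In particular $z:=\sum_jn_j(1+y_j)$ is constant, and evaluation at
$u=0$ gives $d\le z\le2d+k^5\le3d$. Let $\Lambda_u$ be diagonal, with
eigenvalue $(1+y_j)/z$ repeated $n_j$ times. Its first $k-1$ moments
are constant, and the bounds on $\Lambda_u$ and $\dot\Lambda_u$ follow
from $1\le1+y_j\le k^4$ and $|\dot y_j|\le C_0$.

Taking $p(y)=k(1+y)^{k-1}$ in \eqref{eq:interp} gives
\[
 \frac d{du}\sum_jn_j(1+y_j)^k=kn_0\prod_{j\ge1}(y_0-y_j).
\]
This has constant sign and modulus at least $kd2^{-k}$, while the sum
itself is at most $dk^{4k}$. The gap for $S_k$ follows.

For $S_1$, use $\log(1+y)=\int_1^\infty\{a^{-1}-(a+y)^{-1}\}\,da$. The
interpolation error of $(a+y)^{-1}$ at $y_0$ is
$(a+y_0)^{-1}\prod_{j\ge1}(y_j-y_0)/(y_j+a)$. Therefore
\[
 \frac d{du}S_1(\Lambda_u)
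 =-\frac1z\sum_jn_j\dot y_j\log(1+y_j)
 =\frac{n_0}z\int_1^\infty\frac1{a+y_0}
 \prod_{j=1}^{k-1}\frac{y_j-y_0}{y_j+a}\,da .
\]
The integrand is positive. Restricting to $1\le a\le2$ bounds the
derivative below by the universal constant
\[
 \frac2{27}\prod_{j\ge1}\frac{j^4-1/2}{j^4+9/4}>0 .
\]
This completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:test}}

Let $f$ be the acceptance probability given the data, and define
\[
 F(X):=\int f\prod_{t=1}^N\bigl[1+\tr\{X(d\phi_t\phi_t^*-I)\}\bigr]
 \,d\nu^{\otimes N}.
\]
This is a polynomial on Hermitian matrices. At a density matrix $\rho$
it equals $\E_\rho f$. For $\rho\succeq I/(3d)$, put
\[
 Z(\phi):=\frac{d\phi\phi^*-I}{3\ell_\rho(\phi)} .
\]
Since $\ell_\rho\ge1/3$ and $\E_\nu\phi\phi^*=I/d$, we have
$\norm Z_F\le d$ and $\E_\rho Z=0$. The 2-design identity gives
\[
 \E_\rho\{\tr(HZ)\}^2
 \le\E_\nu[\tr\{H(d\phi\phi^*-I)\}]^2
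 =\frac{d\tr(H^2)-(\tr H)^2}{d+1}\le\norm H_F^2 .
\]
Thus \eqref{eq:score} holds. Each factor in $F$ is affine, so $k$
derivatives must fall on distinct factors. For every $k$-linear form
$T$ this yields
\begin{equation}
 T(\nabla)F(\rho)=3^k\,\E_\rho fU(T).
\label{eq:derivative}
\end{equation}

Apply Proposition~\ref{prop:stein} to $\bar F(X)=\E_VF(VXV^*)$ and the
path of Proposition~\ref{prop:path}. It gives
\[
 \frac d{du}\bar F(\Lambda_u)
 =\E_V(V\cdot\tau)(\nabla)F(V\Lambda_uV^*),\qquad
 \norm{V\cdot\tau}_\cyc\le(Ck^6\log d)^kd^{1-2k}.
\]
Let $\mathcal B$ be the applicable right side in
Theorem~\ref{thm:memory}. Integrating over $u$ and using
\eqref{eq:derivative}, we find
\begin{equation}
 1/3\le(Ck^6\log d)^kd^{1-2k}\mathcal B .
\label{eq:master}
\end{equation}
We may assume $N\le d^4$, since otherwise all three conclusions hold.
Then $kh\le C\log^3d$. Raise \eqref{eq:master} to the power $2/k$. With
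\eqref{eq:mem-all} we obtain $N\log^Cd\ge d^{3-2/k}\ge d^2$. This is
the first conclusion, and it also shows that $n\le2N\log^Cd$. With
\eqref{eq:mem-qubit} and \eqref{eq:mem-bit} we obtain, respectively,
\[
 n\log^Cd\ge d^3M^{-1/k},\qquad
 n\log^Cd\ge d^{4-2/k}M^{-(1-1/k)} .
\]
Substituting the bound on $n$ and enlarging $C$ finishes the proof.\qed

\subsection{Proof of Theorems~\ref{thm:renyi}(i) and \ref{thm:vn}(i)}

Take $\varepsilon_k=c_k/3$ and $\varepsilon_1=c/3$, with the constants
of Proposition~\ref{prop:path}. Compare the output of an estimator with
the midpoint of the two endpoint entropies. This gives a test with the
same memory that satisfies the assumption of Corollary~\ref{cor:test}.

For fixed $k$, all states involved lie in $\mathcal D_{k^4}$. An
$M$-bit test obeys both the second and third bounds of the corollary,
and their maximum is $\mathcal R_k(M)$. This proves
Theorem~\ref{thm:renyi}(i). For $S_1$, take $k=\lceil\log d\rceil$.
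Then $d^{2/k}\le e^2$ and $M^{1/k}\ge1$, so the first and third bounds
give Theorem~\ref{thm:vn}(i).\qed

\section{The sketched moment estimator}
\label{supp:renyi}

\subsection{Proof of Proposition~\ref{prop:sketch}}

The $2k$ factors in \eqref{eq:sketch} are independent, with
$\E Q_a=I$ and $\E\bar Y_a=\rho$. This proves unbiasedness. Four-wise
independence and \eqref{eq:shadow} give
\begin{equation}
 \E|\tr\{A(Q_a-I)\}|^2\le\frac2{r_a}\norm A_F^2,\qquad
 \E|\tr\{A(\bar Y_a-\rho)\}|^2\le\frac{3k}N\norm A_F^2 .
\label{eq:factors}
\end{equation}
Expand every factor into its mean and its centered part. The resulting
terms are orthogonal.

Consider a nonconstant term. Suppose that its centered factors are $j$
of the $\bar Y_a$ and the $Q_a$ with $a$ in a set $\mathcal I$ of size
$i$. Between cyclically consecutive centered factors stand powers
$\rho^{l_1},\ldots,\rho^{l_{i+j}}$, where $l_s\ge0$ and
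$\sum_sl_s=k-j$. By \eqref{eq:tensor}, the second moment of the term is
at most
\[
 C_kN^{-j}\prod_{a\in\mathcal I}r_a^{-1}\prod_s\tr(\rho^{2l_s}).
\]
Put $\mu=\{\tr(\rho^k)\}^{1/k}\ge d^{-1+1/k}$,
$w=\max\{1,d^3/N\}$, and $l=\max_sl_s$. Comparison of Schatten norms
gives $\tr(\rho^{2l_s})\le\mu^{2l_s}d^{(1-2l_s/k)_+}$. At most one
$l_s$ exceeds $k/2$, so
\[
 \sum_s(1-2l_s/k)_+=i+j-\frac{2(k-j)}k+(2l/k-1)_+ .
\]
Also $(N\mu^2)^{-1}\le wd^{-1-2/k}$. After division by $\mu^{2k}$, the
second moment is therefore at most $C_k$ times
\begin{equation}
 w^jd^{-2+(2l/k-1)_+}\prod_{a\in\mathcal I}\frac d{r_a}.
\label{eq:term}
\end{equation}

Let $\Theta=w^kd^{k-2}/(r_1r^{k-1})$. If $l\le k/2$, then
\eqref{eq:term} is at most $\Theta$, because $w\ge1$ and $r_a\le d$.
Otherwise put $p=k-l$, so that $j\le p$. The longest power contains
$l-1$ factors $Q_a$ that were replaced by their mean, so $i\le p+1$.
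With $y=wd^{1-2/k}/r$, the quantity \eqref{eq:term} is at most
\[
 w^pd^{-1-2p/k}\,\frac d{r_1}\Bigl(\frac dr\Bigr)^p
 =\frac{y^p}{r_1}\le\frac{1+y^k}{r_1}\le\frac1{r_1}+\Theta .
\]
Summing over the fewer than $4^k$ terms proves the proposition.\qed

\subsection{Proof of Theorem~\ref{thm:renyi}(ii)}

For fixed $k$ and $N\le d^4$, the stored entries and the amplification
of rounding errors are bounded by fixed powers of $d$. Since
$\tr(\rho^k)\ge d^{1-k}$, keeping $O_k(\log d)$ bits per entry changes
the relative error by $o(1)$. We may therefore use any dimensions with
$r_1r\le W:=\lfloor cM/\log d\rfloor$.

Let $r_0$ be a large constant depending on $k$ and $\varepsilon$. Take
$r=\min\{d,\lfloor W/r_0\rfloor\}$ and $r_1=\lfloor W/r\rfloor$. The
assumptions on $M$ ensure that $r_0\le r_1\le r\le d$. They also ensure
that
\[
 W':=r_1r^{k-1}/d^{k-2}\asymp W\min\{1,W/d\}^{k-2}
\]
is at least $r_0$. Let $N$ be the least multiple of $k$ exceeding
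$d^3(r_0/W')^{1/k}$. Then $N\le C\mathcal R_k(M)\log d$, and the
relative variance in Proposition~\ref{prop:sketch} is at most
$2C_k/r_0$. By Chebyshev's inequality,
$(1-k)^{-1}\log\operatorname{Re}\widehat T_k$ has error $\varepsilon$.
Its value when $\operatorname{Re}\widehat T_k\le0$ may be chosen
arbitrarily.\qed

\section{Estimators based on products of phases}
\label{supp:walk}

\subsection{Mean and variance of the product}

For $0<\alpha\le1$, put
\[
 a:=\frac{d+e^{i\alpha}}{d+1},\qquad
 z:=\frac{e^{i\alpha}-1}{d+e^{i\alpha}} .
\]
The unitary $u_t:=I+(e^{i\alpha}-1)\phi_t\phi_t^*$ equals
$a(I+z\rhohat_t)$. Define $W_s:=a^{-s}u_s\cdots u_1$, so that
$\E W_s=(I+z\rho)^s$.

\begin{lemma}
\label{lem:walk}
Put $x=s\alpha/(d+1)$, and suppose that $x\alpha\le1$. Then
$1\le|a|^{-s}\le e$. Uniformly for $\lambda\in[0,1]$,
$(1+z\lambda)^s=\exp[ix\lambda\{1+O(\alpha)\}]$. With $\norm\cdot_1$
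denoting the trace norm,
\[
 \norm{\E W_s-e^{ix\rho}}_1\le Cx\alpha,\qquad
 \Var\{\tr(AW_s)\}\le\frac{Cx\alpha}{d}\norm A_F^2 .
\]
\end{lemma}

\begin{proof}
We have $1-\alpha^2/(d+1)\le|a|^2\le1$, and so
$|a|^{-s}\le e^{x\alpha}\le e$. Next, $|z|\le1/2$ and
$z=i\alpha\{1+O(\alpha)\}/(d+1)$. Taking logarithms gives the formula
for $(1+z\lambda)^s$. It implies
$|(1+z\lambda)^s-e^{ix\lambda}|\le Cx\alpha\lambda$, and summation over
the eigenvalues of $\rho$ gives the trace-norm bound.

The $t$th Doob increment of $\tr(AW_s)$ is
$z\tr\{A(\E W_{s-t})(\rhohat_t-\rho)W_{t-1}\}$. Since
$\norm{\E W_{s-t}}_\op\norm{W_{t-1}}_\op\le e$, inequality
\eqref{eq:shadow} bounds its second moment by $3e^2|z|^2\norm A_F^2$.
Finally, $s|z|^2\le Cx\alpha/d$.
\end{proof}

The quantum estimators use the one-clean-qubit trace test \cite{KL}.
Prepare a control qubit in the state $|+\rangle$ and $q$ qubits in the
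maximally mixed state. Apply $u_t$, controlled on the first qubit, when
$\phi_t$ arrives. For any prescribed phase $\omega$, a final
measurement of the control gives a sign $X$ with
\begin{equation}
 \E\bigl(d|a|^{-s}X\mid\phi_1,\ldots,\phi_s\bigr)
 =\operatorname{Re}(\omega\tr W_s).
\label{eq:hadamard}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:vn}(ii)}

Frullani's integral for the function $(\sin x)/x$ gives
\[
 \int_0^\infty\frac{\sin(\lambda x)-\lambda\sin x}{x^2}\,dx
 =-\lambda\log\lambda .
\]
Summing over eigenvalues proves \eqref{eq:fourier}. The integrand in
\eqref{eq:fourier} has modulus at most $\min\{x/6,(d+1)/x^2\}$. Let
$\theta\in(0,1/2)$ be a small multiple of $\varepsilon$, and put
$x_*=d/\theta^3$. Restricting the integral to $[\theta,x_*]$ changes it
by $O(\theta)$.

Take $\alpha=1/x_*$ and $W(x):=W_{\lfloor(d+1)x/\alpha\rfloor}$. Let
$G$ be a $d\times r$ sign matrix as in Section~\ref{sec:renyi}, with
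$r=\lceil\theta^{-3}\rceil$, and put $Q=GG^\top/r$. The estimator is
\[
 \widehat S_1:=\int_\theta^{x_*}
 \frac{\operatorname{Im}\tr\{QW(x)\}-\sin x}{x^2}\,dx .
\]
It uses at most $(d+1)x_*^2=O_\theta(d^3)$ shadows. It stores the
$d\times r$ matrix $W_sG$ and the running value of the integral. By
Lemma~\ref{lem:walk}, later updates amplify a rounding error by at most
$e$. Hence $O_\theta(d\log d)$ bits suffice.

Since $\tr Q=d$, we have $\norm Q_F\le d$. Writing $W=W(x)$, we also
have
\[
 \tr(QW)-\tr e^{ix\rho}
 =\tr\{Q(W-\E W)\}+\tr\{(Q-I)(\E W-I)\}+\tr(\E W-e^{ix\rho}).
\]
By Lemma~\ref{lem:walk}, the first term has second moment at most
$Cx\alpha d=C\theta^3x$. The inequality
$|e^{ix\lambda}-1|^2\le2x\lambda$ and the same lemma give
$\norm{\E W-I}_F^2\le Cx$. By \eqref{eq:factors}, the second term also
has second moment at most $C\theta^3x$. Including the effect of the
integer part, the third term has modulus at most $Cx\alpha+\alpha$.
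Its square is at most $C\theta^3x$ on $[\theta,x_*]$. Minkowski's
inequality now gives
\[
 \{\E|\widehat S_1-S_1(\rho)|^2\}^{1/2}
 \le C\theta+C\theta^{3/2}\int_\theta^\infty x^{-3/2}\,dx\le C\theta .
\]
Chebyshev's inequality completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:vn}(iii)}

Keep $\theta$ and $x_*$ as above. In one run, draw $x$ from the
probability density $p(x)\propto x^{-3}$ on $[\theta,x_*]$. Put
\[
 s=\lceil(d+1)x^2/\theta^2\rceil,\qquad \alpha=(d+1)x/s .
\]
Then $x\alpha\le\theta^2$ and $\alpha\le1$. Perform the test
\eqref{eq:hadamard} with $\omega=-i$ on $s$ fresh shadows, and return
\[
 \frac{d|a|^{-s}X-\sin x}{x^2p(x)} .
\]
By Lemma~\ref{lem:walk}, the mean of this value differs from
$S_1(\rho)$ by at most
$C\theta+C\theta^2\int_\theta^\infty x^{-2}\,dx\le C\theta$. Its second
moment is at most $C_\theta d^2\int_\theta^{x_*}x^{-1}\,dx
=O_\theta(d^2\log d)$. Similarly, $\E s=O_\theta(d\log d)$.

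The average of $O_\theta(d^2\log d)$ successive independent runs is
therefore within $C\theta$ of $S_1(\rho)$ with probability at least
$9/10$. Stop with an arbitrary output if the number of shadows would
exceed ten times its expectation. This has probability at most $1/10$,
and ensures $N=O_\theta(d^3\log^2d)$. The runs reuse the same $q+1$
qubits, and the running sum and counters occupy $O_\theta(\log d)$
further bits.\qed

\subsection{Proof of Theorem~\ref{thm:renyi}(iii)}

The memory accommodates $R=\lfloor cM/\log d\rfloor\le d^2$ parallel
trace tests and one running sum. For a large constant $A$, put
\[
 x=AdR^{-1/(2k)},\qquad s=\lceil k(d+1)x^2\rceil,\qquad
 \alpha=\frac{(d+1)x}{s}\le\frac1{kx}.
\]
For each $j=1,\ldots,k$, run the $R$ tests \eqref{eq:hadamard} with
$\omega=i^{-k}$ on a common fresh segment of $js$ shadows. Let $Y_j$ be
the average of their rescaled signs, and set
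$Y_0=\operatorname{Re}(\omega d)$. The tests are independent given the
data, and Lemma~\ref{lem:walk} applies because $jx\alpha\le1$. Thus
\[
 \E Y_j=\operatorname{Re}[\omega\tr\{(\E W_s)^j\}],\qquad
 \Var Y_j\le C(d^2/R+1)\le Cd^2/R .
\]

Define $\widetilde T_k=x^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kjY_j$. Then
\[
 \Var\widetilde T_k\le C_kA^{-2k}d^{2-2k}
 \le C_kA^{-2k}\{\tr(\rho^k)\}^2 .
\]
On $\mathcal D_K$ we have $x\norm\rho_\op\le AKR^{-1/(2k)}$. When this
is at most one, the eigenvalue formula in Lemma~\ref{lem:walk} gives
\[
 \E\widetilde T_k
 =\operatorname{Re}\bigl[(ix)^{-k}\tr\{(\E W_s-I)^k\}\bigr]
 =\tr(\rho^k)\bigl\{1+O_k\bigl(\alpha+AKR^{-1/(2k)}\bigr)\bigr\}.
\]
First choose $A$ so that the relative variance is small. Then choose
the constant in $M\ge C\log d$ so that $AKR^{-1/(2k)}$ is small. Since
$x\ge Ad^{1-1/k}$, we also have $\alpha\to0$ as $d\to\infty$. By
Chebyshev's inequality, $(1-k)^{-1}\log\widetilde T_k$ has error
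$\varepsilon$ on $\mathcal D_K$. The number of shadows is
$O_k(s)=O(d^3R^{-1/k})$, which is at most $Cd^3M^{-1/k}\log d$.\qed

\end{document}
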